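# Evaluation complexity of Objective-Function-Free Optimization with relative noise on derivatives of any degree, including a sharp $\tilde{\mathcal O}(\epsilon^{-23/15})$ bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconstrained nonconvex optimization is considered when the objective function and its first $p$ derivatives carry a fixed level $\eta$ of relative noise. The worst-case number of evaluations needed to bring the gradient's norm below $\epsilon$ is determined, up to logarithmic factors, for every $p\ge2$. For zero-mean noise, it is $\epsilon^{-23/14}$ if $p=2$ and $\epsilon^{-23/15}$ for all $p\ge3$. Noisy third derivatives are thus useful, higher ones are not, and no degree restores the noiseless order $\epsilon^{-3/2}$. For arbitrary errors and $p\ge3$, the exponent is $\frac43+\frac{\pi}{3(\pi-\arcsin\eta)}$. The upper bounds are attained by one regularization algorithm which never evaluates the objective function. The lower bounds apply to all randomized algorithms, including those using noisy function values.

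**Keywords:** nonconvex optimization, objective-function-free optimization (OFFO), relative noise, high-order methods, evaluation complexity.

## 1 Introduction

The subject of this paper is the best possible speed of nonconvex optimization when every derivative is corrupted by a fixed percentage of noise. The question comes from Gratton, Jerad and Toint [9]. They showed that an Objective-Function-Free Optimization (OFFO) method using exact derivatives of degree one to $p$ finds a point with $\|\nabla f\|\le\epsilon$ in $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations, which is the optimal order [3, 6]. They also observed that its second-order version solves many test problems under 5% to 50% relative noise, and left the theory of this regime open.

Later analyses cover other regimes. The stochastic method of [10] keeps the noiseless order, but requires errors that shrink with the steps. For additive noise of fixed variance, the optimal order is $\epsilon^{-3}$ for every $p\ge2$ [2]. Relative noise behaves differently, because the gradient's error vanishes at a critical point while the other errors persist.

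Closer to our setting are methods using exact gradients only. Their optimal orders are $\epsilon^{-7/4}$ for Lipschitz Hessians and $\epsilon^{-5/3}$ under higher smoothness [5, 16, 17]. Adil et al. [1] improve the first order by using Hessians of prescribed accuracy, and lower bounds on the trade-off between gradients and Hessians appear in [15]. Arbitrary relative gradient errors have long been known to permit convergence [7]. Vasin and Gasnikov [14] show that they obstruct acceleration of linear-span methods on quadratics, and leave a gap to the known upper bounds.

How much of the advantage of high-order methods survives relative noise? The optimal exponents of $1/\epsilon$ are as follows; the second and fourth rows are proved here.

| Available information | $p=2$ | $p\ge3$ |
|---|---|---|
| exact derivatives | $3/2$ | $(p+1)/p$ |
| zero-mean relative noise | $23/14$ | $23/15$ |
| exact gradients only | $7/4$ | $5/3$ |
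| arbitrary relative errors of size $\eta$ | $\frac32+\frac{\pi}{4(\pi-\arcsin\eta)}$ | $\frac43+\frac{\pi}{3(\pi-\arcsin\eta)}$ |

The main difficulty is the case $p\ge3$, where $f$ is far from quadratic on the scale of one step. As in [5], our algorithm runs an accelerated iteration and exploits its failure. Since a failure cannot be verified from function values, we use a minimax argument to obtain a random step that decreases, in expectation, all regularized models compatible with the data.

Several ingredients are borrowed. The accelerated iteration uses Bode's constant-phase feedback loop [4] and is analyzed in the frequency domain, as are other inexact methods in [8]. Hessians are tracked by the recursive variance reduction of [2, 12]. The hard functions combine the scalar potential of [6], the block chains of [17], the Krylov readout of [16], the rarely informative oracles of [2] and a potential-theoretic argument in the spirit of [14]. With exact gradients and $p=2$, the upper exponent $23/14$ can also be obtained by averaging Hessians in [1].

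Section 2 describes the algorithm and Section 3 bounds its complexity. Section 4 shows that no algorithm does better, and Section 5 concludes.

## 2 An OFFO regularization algorithm for noisy derivatives

We wish to minimize $f:\mathbb R^n\to\mathbb R$ from a point $x_0$, under the following assumptions.

**AS.1** $f$ is $p\ge2$ times continuously differentiable.

**AS.2** $f(x_0)-\inf f\le\Delta$.

**AS.3** $\nabla^if$ is Lipschitz continuous with constant $L_i>0$, for $i=1,\dots,p$.

Norms are Euclidean or induced. We write $\|s\|_B^2=s^*Bs$, and $B+\lambda$ for $B+\lambda I$. One *evaluation* at $x$ returns symmetric estimates $D_i$ of $\nabla^if(x)$ for $i=0,\dots,p$. They obey one of two noise models.

**(U)** For some $\eta>0$, conditionally on the past, $\mathbb E D_i=\nabla^if(x)$ and $\mathbb E\|D_i-\nabla^if(x)\|^2\le\eta^2\|\nabla^if(x)\|^2$.

**(W)** For some $\eta\in(0,1)$, $\|D_i-\nabla^if(x)\|\le\eta\|\nabla^if(x)\|$. The errors may depend arbitrarily on the past.

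Set $q=\min[p,3]$, $\alpha(\eta)=2-\frac2\pi\arcsin\eta$ and

$$
\chi=\begin{cases}23/14&\text{under (U) with }p=2,\\ 23/15&\text{under (U) with }p\ge3,\\ \dfrac{q+1}{q}+\dfrac{q-1}{q\,\alpha(\eta)}&\text{under (W).}\end{cases}\tag{2.1}
$$

The notation $\tilde{\mathcal O}$ hides powers of $\log(n/\epsilon)$ and constants depending on $p,\eta,\Delta,L_1,\dots,L_p$.

### 2.1 The OFFMR algorithm

The algorithm uses gradient and Hessian estimates, which we call *valid* at $x$ if

$$
\|\tilde g-\nabla f(x)\|\le\omega\|\nabla f(x)\|,\qquad\|\tilde H-\nabla^2f(x)\|\le\delta .
$$

Let $\theta=\arcsin\omega$, and let $\beta>0$ satisfy $\theta+3\beta\le\theta_*$ for a fixed $\theta_*<\pi/2$. Define

$$
a=2-\tfrac2\pi(\theta+3\beta),\quad\Theta=\kappa_*\beta^{-6},\quad r=\Big(\frac{(1-\omega)\epsilon}{2\Theta^4L_q}\Big)^{1/q},\quad\mu=L_qr^{q-1},\tag{2.2}
$$

where $\kappa_*$ is a sufficiently large constant depending only on $\theta_*$. We require $\delta\ge\max[\mu,L_2r]$. The positive semidefinite part of $\tilde H$ is denoted by $\tilde H_+$.

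> **Algorithm 2.1: Probe at $x$, given $\tilde H$**
>
> Set $y=0$. Let $i_*\ge0$ be the least integer with $2^{i_*}\Theta^6\mu\ge L_1$. For $\lambda=2^i\Theta^6\mu$, $i=i_*,\dots,0$, perform the following *stage*.
>
> **Step 1: Parameters.** Set $\Lambda=\Theta\max[\lambda,\delta]$, $\tau=\frac2\beta(2\Lambda/\lambda)^{1/a}$, $J=\lceil\Theta\tau\rceil$ and $\tilde P=\Lambda(\Lambda+\tilde H_+)^{-1}$. Define weights by $\sum_{j\ge1}w_jz^j=\lambda^{-1}z\,(1+\tau(1-z))^{-a}$.
>
> **Step 2: Iteration.** For $j=0,\dots,J-1$, set
> $$y_j=y-\sum_{l<j}w_{j-l}\tilde P(\tilde g_l+\lambda y).$$
> If $\|y_j\|>r$, leave the probe. Otherwise record an estimate $\tilde g_j$ of $\nabla f(x+y_j)$. If $\|\tilde g_j\|\le(1-\omega)\epsilon$, declare *success* and return $x+y_j$.
>
> **Step 3: Restart.** Replace $y$ by a point $y_j$ minimizing $\|\tilde g_j\|+\lambda\|y_j\|$.

Step 2 would be a damped gradient iteration for $a=1$ and a heavy-ball iteration for $a=2$.

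After the probe, let $\mathcal C$ be the set of triples $(g,H,T)$ of symmetric tensors of orders one, two and three that satisfy two conditions:

- $\|H\|\le L_1$, $\|H-\tilde H\|\le\delta$ and $\|T\|\le L_2$, with $T=0$ if $q=2$;
- for some $\mu$-Lipschitz map $d:\mathbb R^n\to\mathbb R^n$ with $d(0)=0$, the field $G(s)=g+Hs+\frac12T[s]^2+d(s)$ satisfies $\|\tilde g_j-G(y_j)\|\le\omega\|G(y_j)\|$ at all points recorded in the probe.

Each triple defines a regularized model

$$
m(s)=g^Ts+\tfrac12s^THs+\tfrac16T[s]^3+L_q\|s\|^{q+1}.
$$

> **Algorithm 2.2: OFFO minimax regularization (OFFMR)**
>
> **Step 0: Initialization.** Set $k=0$.
>
> **Step 1: Probe.** Estimate $\nabla^2f(x_k)$ and run the probe at $x_k$. If it succeeds, terminate with its output. If $\mathcal C$ is empty, stop.
>
> **Step 2: Step calculation.** Draw $s_k$ from a finitely supported distribution such that $\mathbb E\,m(s_k)\le-\mu r^2$ for every triple in $\mathcal C$.
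>
> **Step 3: Update.** Set $x_{k+1}=x_k+s_k$, increase $k$ by one and return to Step 1.

The existence of the distribution in Step 2 is the main point of the analysis.

## 3 Evaluation complexity for the OFFMR algorithm

Until Lemma 3.6, $C$ denotes constants depending only on $\theta_*$, and not on $\kappa_*$. We begin with the set $\mathcal C$.

**Lemma 3.1.** *The set $\mathcal C$ is convex and compact. If the estimates are valid, it contains the derivatives of $f$ at $x$ of degree one to $q$.*

**Proof.** Squaring shows that $\|\tilde g-G\|\le\omega\|G\|$ is equivalent to $\|(1-\omega^2)G-\tilde g\|\le\omega\|\tilde g\|$, which is convex in $G$. The first recorded point is $0$, so $g$ is bounded. Closedness follows from the Arzelà–Ascoli theorem. For the true derivatives, take for $d$ the Taylor remainder of $\nabla f$ composed with the projection onto the ball of radius $r$. This map is $\mu$-Lipschitz by AS.3. $\square$

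Call a triple *flat* if $m(s)\ge-\mu r^2$ for all $s$. We shall prove that the probe succeeds whenever $\mathcal C$ contains a flat triple.

In Lemmas 3.2–3.5 we fix such a triple and its map $d$. We measure lengths in units of $r$ and gradients in units of $\mu r$. Then $r=\mu=L_q=1$, $\delta\ge1$, $\|T\|\le\delta$ and $\lambda\ge\Theta^6$. Write

$$
G(s)=g+Bs+\Phi(s),\qquad B=H+5I,\qquad\Phi(s)=\tfrac12T[s]^2+d(s)-5s .
$$

Although $T$ may be large, flatness makes it small in the metric of $B+\lambda$.

**Lemma 3.2.** *We have $B\succeq I$, $\|g\|_{B^{-1}}\le C$ and, for all $b_1,b_2\in\mathbb C^n$,*

$$
\|T[b_1,b_2]\|_{(B+\lambda)^{-1}}\le C\lambda^{-1}\|b_1\|_{B+\lambda}\|b_2\|_{B+\lambda}.\tag{3.1}
$$

**Proof.** Let $o(s)=g^Ts+\frac16T[s]^3$. Flatness at $\pm s$ gives $|o(s)|\le1+\frac12s^THs+\|s\|^{q+1}$. Taking $\|s\|=1$ shows that $H\succeq-4I$. Since $6g^Ts=8o(s)-o(2s)$ and $T[s]^3=o(2s)-2o(s)$,

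$$
|g^Ts|+|T[s]^3|\le C\big(1+\|s\|_B^2+\|s\|^{q+1}\big).
$$

Taking $\|s\|_B=1$ bounds $g$. If $q=3$, apply the inequality to $ts$, where $\|s\|=1$ and $t=\|s\|_B\ge1$. This gives $t^3|T[s]^3|\le Ct^4$. By homogeneity,

$$
|T[s]^3|\le C\|s\|_B\|s\|^2\le C\lambda^{-1}\|s\|_{B+\lambda}^3
$$

for all $s$, and (3.1) follows by polarization. $\square$

We next study the linear part of one stage. Define

$$
\zeta(z)=1+\tau(1-z),\quad N(z)=\lambda\zeta^a/z,\quad P=\Lambda(\Lambda+B)^{-1},\quad K(z)=(NP^{-1}+B)^{-1}.
$$

On the closed unit disc, $\operatorname{Re}\zeta\ge1$ and $|\zeta|\ge\tau|1-z|$. On the unit circle, put $\nu(z)=|N(z)|\ge\lambda$ and

$$
|b|_\nu^2=\nu\|b\|^2_{(B+\nu)^{-1}}+\Big(\frac{\nu}{\nu+\Lambda}\Big)^2\|b\|^2 .
$$

**Lemma 3.3.** *The function $K$ is analytic on the closed unit disc. On the unit circle,*

$$
\|BK\|\le1/\sin(\theta+2\beta),\tag{3.2}
$$

$$
\sqrt\nu\,\|Kb\|_{B+\nu}+\|(I-BK)b\|\le C\beta^{-1}|b|_\nu,\tag{3.3}
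$$

$$
\|I-(B+\lambda)K\|\le C\beta^{-1}\big(\min[1,\tau|1-z|]+\Theta^{-1}\big).\tag{3.4}
$$

**Proof.** Let $h$ be an eigenvalue of $B$ and $h'=h\Lambda/(h+\Lambda)\le\Lambda$. On its eigenspace, $K=(h'/h)/(N+h')$. Let $0<|z|\le1$.

If $|1-z|\le\beta/2$, then $|\arg z|\le\beta$, so $|\arg N|\le a\pi/2+\beta=\pi-\theta-2\beta$. Otherwise $|N|\ge\lambda(\tau\beta/2)^a=2\Lambda\ge2h'$. In both cases,

$$
|N+h'|\ge\sin(\theta+2\beta)\max[h',|N|/2].
$$

This proves (3.2) and analyticity, the singularity at zero being removable. On the circle it also gives $|N+h'|\ge\beta(\nu+h')/C$. Hence $(h+\nu)|K|\le C/\beta$. Since $h'\ge\frac12\min[h,\Lambda]$,

$$
|1-hK|=\frac{\nu}{|N+h'|}\le\frac C\beta\max\Big[\frac{\nu}{\nu+h},\frac{\nu}{\nu+\Lambda}\Big].
$$

These two bounds give (3.3). Finally,

$$
1-(h+\lambda)K=\frac{N(1-z\zeta^{-a})+h'\lambda/\Lambda}{N+h'} .
$$

As $|1-z\zeta^{-a}|\le\min[2,3\tau|1-z|]$ and $\lambda/\Lambda\le1/\Theta$, (3.4) follows. $\square$

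We identify a square-summable sequence $u=(u_j)_{j\ge0}$ with the function $u(z)=\sum_ju_jz^j$, and denote the mean over the unit circle by $\oint$. Define

$$
\|u\|_2^2=\oint\|u\|^2=\sum_j\|u_j\|^2,\qquad\|u\|_X^2=\oint\nu\|u\|^2_{B+\nu},\qquad\|u\|_Y^2=\oint|u|_\nu^2 .
$$

Note that $\lambda\|u\|_2\le\|u\|_X$ and $\|u\|_Y\le\sqrt2\|u\|_2$. The next lemma controls the nonlinear part of $G$ in these norms.

**Lemma 3.4.** *Let $\phi_j=\Phi(y+u_j)-\Phi(y)$ and $U=\|u\|_X/\sqrt{\lambda\tau}$. Then*

$$
\sup_j\|u_j\|_{B+\lambda}\le CU,\qquad\|\phi\|_Y\le C\lambda^{-1/2}\big(1+\|y\|_{B+\lambda}+U\big)\|u\|_X .
$$

**Proof.** Since $a\ge2-2\theta_*/\pi>1$, we have $\oint\nu^{-1}\le C/(\lambda\tau)$. The Cauchy–Schwarz inequality gives $\oint\|u\|_{B+\nu}\le CU$, which proves the first bound.

Let $\nu,\nu_1,\nu_2\ge\lambda$ satisfy $\nu\le4\bar\nu$, where $\bar\nu=\max[\nu_1,\nu_2]$. By (3.1), $\|T\|\le\Lambda$ and $\nu_1\nu_2\ge\lambda\bar\nu$,

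$$
\begin{aligned}
|T[b_1,b_2]|_\nu&\le C\sqrt\nu\,\lambda^{-1}\|b_1\|_{B+\lambda}\|b_2\|_{B+\lambda}+C\nu\|b_1\|\|b_2\|\\
&\le C\sqrt{\bar\nu/\lambda}\,\|b_1\|_{B+\nu_1}\|b_2\|_{B+\nu_2}.
\end{aligned}\tag{3.5}
$$

Now $\phi_j$ is the sum of $\frac12T[u_j]^2$, $T[y,u_j]$ and a term of norm at most $6\|u_j\|$.

The generating function of $T[u_j]^2$ is the convolution $\oint T[u(z_1),u(z/z_1)]$, the mean being taken over $z_1$. The identity $\zeta(z_1z_2)=\zeta(z_1)+z_1\tau(1-z_2)$ implies $\nu(z_1z_2)\le4\max[\nu(z_1),\nu(z_2)]$. Thus (3.5) and Young's convolution inequality bound the $Y$-norm of this term by $C\lambda^{-1/2}U\|u\|_X$.

For the second term, use (3.5) with $\nu_1=\lambda$ and $\nu_2=\nu$. The third has $Y$-norm at most $C\|u\|_X/\lambda$. $\square$

We can now analyze the probe.

**Lemma 3.5.** *If $\mathcal C$ contains a flat triple, the probe succeeds.*

**Proof.** Suppose that it does not. We show that every stage is completed and starts with

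$$
\|G(y)\|+\lambda\|y\|\le\sqrt{\Theta\lambda},\qquad\|y\|_{B+\lambda}\le\Theta^2 .\tag{3.6}
$$

This holds initially, because $y=0$ and $\|g\|\le C\|B\|^{1/2}\le C\sqrt\lambda$.

Consider a stage satisfying (3.6). Put $Z=\sqrt{\lambda J}$, $R=G(y)+\lambda y$ and

$$
y_*=y-(B+\lambda)^{-1}R=-(B+\lambda)^{-1}(g+\Phi(y)).
$$

Lemma 3.2 gives $\|\Phi(y)\|_{(B+\lambda)^{-1}}\le C\Theta^4/\lambda\le1$. Hence $\|y_*\|_{B+\lambda}\le C$ and $\|y\|_{B+\lambda}\le C\sqrt\Theta$.

*The Hessian error acts as a gradient error.* Since $\tilde H\succeq-(4+\delta)I$, we have $\|\tilde H_+-B\|\le11\delta$. Therefore $\|P^{-1}\tilde P-I\|\le11/\Theta$. Define $e_j$ by

$$
\tilde P(\tilde g_j+\lambda y)=P\big(G(y_j)+\lambda y+e_j\big).
$$

For $\kappa_*$ large enough,

$$
\|e_j\|\le\Big(\omega+\frac{22}\Theta\Big)\|G(y_j)\|+\frac{11}{\Theta}\lambda\|y\|\le\sin(\theta+\beta)\|G(y_j)\|+\sqrt\lambda .\tag{3.7}
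$$

*Induction within the stage.* We claim that, for each $\ell<J$, the point $y_\ell$ is computed and there is a sequence $u$ with

$$
\|u\|_X\le\Theta Z,\qquad u_j=y_j-y\quad(j\le\ell).
$$

For $\ell=0$, take $u=0$. Assume the claim for $\ell$. Lemma 3.4 applies with $U\le C\Theta^{3/2}$ and gives

$$
\|y_\ell\|_{B+\lambda}\le C\Theta^{3/2}\le\Theta^2,\qquad\|\phi\|_Y\le C\lambda^{-1/2}\Theta^{5/2}Z\le Z .\tag{3.8}
$$

In particular $\|y_\ell\|\le1$, so $\tilde g_\ell$ is recorded. For the present induction step, set $e_j=0$ for $j>\ell$. Let $\iota(z)=\sum_{j<J}z^j$ and define

$$
v=-K(R\iota+\phi+e),\qquad\gamma=G(y)\iota+Bv+\phi .
$$

Both sequences are square-summable by Lemma 3.3. The first identity is equivalent to $v=-N^{-1}P(R\iota+Bv+\phi+e)$, and $N^{-1}=\sum_{j\ge1}w_jz^j$. Comparing coefficients with the probe's recurrence shows that $v_j=y_j-y$ for $j\le\min[\ell+1,J-1]$, and that $\gamma_j=G(y_j)$ for $j\le\ell$. Thus (3.7) gives

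$$
\|e\|_2\le\sin(\theta+\beta)\|\gamma\|_2+Z .
$$

Let $\rho=(I-(B+\lambda)K)R\iota$. From (3.4) and $|\iota|\le2/|1-z|$,

$$
\|\rho\|_2\le C\beta^{-1}\|R\|\big(\sqrt\tau+\sqrt J/\Theta\big)\le CZ/\beta .
$$

Substitution gives

$$
\begin{aligned}
\gamma&=-\lambda y_*\iota+B(B+\lambda)^{-1}\rho+(I-BK)\phi-BKe,\\
y\iota+v&=y_*\iota+(B+\lambda)^{-1}\rho-K(\phi+e).
\end{aligned}
$$

By (3.2), (3.3) and (3.8), the first line yields

$$
\|\gamma\|_2\le\frac{CZ}\beta+\frac{\sin(\theta+\beta)}{\sin(\theta+2\beta)}\|\gamma\|_2 .
$$

The ratio of sines is at most $1-\beta\cos\theta_*$, so $\|\gamma\|_2+\|e\|_2\le C\beta^{-2}Z$. Using (3.3) again,

$$
\lambda\|y\iota+v\|_2\le C\beta^{-3}Z,\qquad\|v\|_X\le C\beta^{-1}\big(\sqrt\Theta+\beta^{-2}\big)Z\le\Theta Z .
$$

The sequence $v$ therefore proves the claim for $\ell+1$, if $\ell+1<J$.

*End of the stage.* For $\ell=J-1$, these bounds show that some $j<J$ satisfies $\|G(y_j)\|+\lambda\|y_j\|\le C\beta^{-3}\sqrt\lambda$. The point chosen in Step 3 satisfies the same bound, up to a factor $2/(1-\omega)\le C$. For large $\kappa_*$, the bound is at most $\sqrt{\Theta\lambda/2}$. With (3.8), this proves (3.6) for the next stage.

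In the last stage $\lambda=\Theta^6$, so the chosen point has $\|\tilde g_j\|\le2\Theta^4$. In the original units this is $2\Theta^4\mu r=(1-\omega)\epsilon$. The probe has thus succeeded, a contradiction. $\square$

We return to the original units and show that an unsuccessful probe produces descent.

**Lemma 3.6.** *Step 2 of OFFMR is well defined. Moreover,*

$$
\mathbb E\sum_k(r+\|s_k\|)\le\frac{2\Delta}{\mu r},\tag{3.9}
$$

*where the sum is over the steps taken before any estimate is invalid.*

**Proof.** By Lemma 3.5, every triple in $\mathcal C$ has $\min m<-\mu r^2$. By compactness, all these minima are attained in one closed ball, and their maximum is below $-\mu r^2$.

The value $\mathbb E\,m(s)$ is affine in the triple and linear in $\mathbb E(s,s^{\otimes2},s^{\otimes3},\|s\|^{q+1})$. For finitely supported distributions on the ball, these moments form a compact convex set. Lemma 3.1 and the minimax theorem therefore give the required distribution. Since the inequality obtained is strict, the distribution may have rational data, and so may be selected measurably.

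Suppose that the estimates have been valid so far, an event determined before $s_k$ is drawn. The true derivatives belong to $\mathcal C$, and their model satisfies

$$
f(x_k+s)-f(x_k)\le m(s)-\tfrac12L_q\|s\|^{q+1}.
$$

The conditional expected decrease is thus at least

$$
\mu r^2+\tfrac12L_q\mathbb E\|s_k\|^{q+1}\ge\tfrac12\mu r\,\mathbb E(r+\|s_k\|).
$$

Summing and using AS.2 gives (3.9). $\square$

It remains to construct valid estimates under (U). We use the matrix Freedman inequality [13]. Let $Y_k$ be a martingale of symmetric $n\times n$ matrices with $Y_0=0$. If its increments have norm at most $b$ and its predictable quadratic variation has norm at most $\sigma^2$, then

$$
\mathbb P\big(\exists k:\|Y_k\|\ge t\big)\le2n\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).
$$

**Lemma 3.7.** *Suppose that (U) holds and that $\delta\le1$.*

*(i) A gradient estimate that is invalid with probability at most $\epsilon^3$ costs $\tilde{\mathcal O}(\omega^{-2})$ evaluations.*

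*(ii) Consider an adaptively generated path of at most $k$ steps and length at most $\mathcal L$, where $\mathcal L\ge1$. Hessian estimates at all its vertices cost $\tilde{\mathcal O}(\mathcal L\delta^{-3})$ evaluations if $p=2$, and $\tilde{\mathcal O}(\mathcal L\delta^{-2}+k)$ if $p\ge3$. They are all valid except with probability $\mathcal O(\epsilon^3\mathcal L/\delta)$.*

**Proof.** (i) We use the median device of [11]. By Chebyshev's inequality, the mean of $\lceil36\eta^2/\omega^2\rceil$ samples is within $\omega\|\nabla f\|/3$ of $\nabla f$ with conditional probability at least $3/4$. Among $\mathcal O(\log(1/\epsilon))$ such means, more than half have this property, except with probability $\epsilon^3$. In that event, the mean at the centre of the smallest ball containing more than half of the means is valid.

(ii) Let $V=(1+\eta)^2\max[L_1,L_2]^2$. The samples $X=D_2$ and, for a previously chosen unit vector $u$, $X=D_3[u]$ satisfy $\mathbb E\|X\|^2\le V$. Replace a sample by zero when its norm exceeds $8V/\delta$. This creates a bias of at most $\delta/8$.

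Let $\ell_0=\delta/(2L_2)$ if $p=2$, and $\ell_0=1$ otherwise. Start an *epoch* at $x_0$, and a new one whenever the distance travelled in the current epoch exceeds $\ell_0$. At the start of an epoch, let $\tilde H$ be the mean of $M$ Hessian samples.

If $p=2$, keep $\tilde H$ throughout the epoch, during which the true Hessian changes by at most $\delta/2$. If $p\ge3$, then after a nonzero step $s$ within the epoch, add to $\tilde H$ the mean of $\lceil M\|s\|\rceil$ samples of $D_3[s/\|s\|]$, multiplied by $\|s\|$. Take these samples at independent uniform points of the step. Before truncation, this is an unbiased estimate of the Hessian's change.

In either case, the samples of an epoch have predictable weights, each at most $1/M$, whose sum is at most two. The total bias is at most $\delta/4$. The martingale part has $b\le16V/(\delta M)$ and $\sigma^2\le2V/M$. Its norm therefore reaches $\delta/4$ with probability at most $2n\exp(-M\delta^2/(128V))$, which is below $\epsilon^3$ for some $M=\tilde{\mathcal O}(\delta^{-2})$.

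There are at most $1+\mathcal L/\ell_0$ epochs and at most $M\mathcal L+k$ third-derivative samples. $\square$

We may now state the first main result.

**Theorem 3.8.** *Suppose that AS.1–AS.3 and either (U) or (W) hold, and that $\epsilon$ is small enough in terms of $p,\eta,\Delta,L_1,\dots,L_p$. With suitable parameters, OFFMR returns, with probability at least $3/4$, a point satisfying $\|\nabla f\|\le\epsilon$ within $\tilde{\mathcal O}(\epsilon^{-\chi})$ evaluations, where $\chi$ is given by (2.1). It uses neither function values nor derivatives of degree above three.*

**Proof.** Take $\beta=1/\log(1/\epsilon)$. Abandon the run as soon as $\sum_k(r+\|s_k\|)$ exceeds

$$
\mathcal L=20\Delta/(\mu r)=\tilde{\mathcal O}(\epsilon^{-1}).
$$

By (3.9), the probability that this occurs before an invalid estimate is at most $1/10$. If the estimates are valid, $\mathcal C$ is never empty and success implies $\|\nabla f\|\le\epsilon$.

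There are at most $1+\mathcal L/r$ probes, each using $\tilde{\mathcal O}((\delta/\mu)^{1/a})$ gradient estimates. Since $1/a\le1/\alpha(\omega)+2\beta$, their total number is

$$
\tilde{\mathcal O}\Big(\epsilon^{-\frac{q+1}q}\big(\delta\,\epsilon^{-\frac{q-1}q}\big)^{1/\alpha(\omega)}\Big).\tag{3.10}
$$

Under (W), take $\omega=\eta$, $\tilde H=0$ and $\delta=L_1$. All estimates are valid, and (3.10) is the stated bound.

Under (U), take $\omega=\beta$, so that $1/\alpha(\omega)\le\frac12+\beta$, and use Lemma 3.7. The number of evaluations is

$$
\tilde{\mathcal O}\big(\delta^{1/2}\epsilon^{-7/4}+\delta^{-3}\epsilon^{-1}\big)\ \text{ if }p=2,\qquad
\tilde{\mathcal O}\big(\delta^{1/2}\epsilon^{-5/3}+\delta^{-2}\epsilon^{-1}\big)\ \text{ if }p\ge3 .
$$

The choices $\delta=\epsilon^{3/14}$ and $\delta=\epsilon^{4/15}$ give the exponents $23/14$ and $23/15$. The probability of an invalid estimate is $\mathcal O(\epsilon)$.

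In every case, the requirements on $\beta$ and $\delta$ in Section 2.1 hold for small $\epsilon$, with $\theta_*$ depending only on $\eta$. $\square$

## 4 Sharpness for all algorithms

We now show that $\chi$ cannot be reduced. The notation of Sections 2.1 and 3 is no longer in force. The constants $c,C>0$ may depend on $p,\eta,\Delta,L_1,\dots,L_p$, and $\epsilon$ is small. Set

$$
\theta=0\ \text{ under (U)},\qquad\theta=\arcsin\eta-\frac1{\log(1/\epsilon)}\ \text{ under (W)},\qquad\alpha=2-\frac{2\theta}\pi .
$$

The hard function is a chain of quadratic links, each of which takes $m$ gradient evaluations to cross. Gates limit how much of the chain an exact high-order derivative can reveal, and decoy coordinates conceal the nonlinear terms.

### 4.1 A chain with gates

We first construct one link.

**Lemma 4.1.** *For every integer $m\ge2$, there are a Euclidean space $E$ of dimension $\mathcal O(m^2)$, linear maps $A=A^T$ and $M$, and vectors $v,w\in E$ such that*

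$$
I\preceq A\preceq Cm^\alpha I,\qquad\|(M-A)y\|\le\sin\theta\,\|Ay\|\quad(y\in E),
$$

$$
w^TAw\le C,\qquad\|v\|\le4,\qquad v^Tw=1,\qquad v^TM^iw=0\quad(1\le i\le m).
$$

**Proof.** Let $z_0=1-1/m$ and $\lambda(z)=1-z_0m^\alpha(1-z)^\alpha/z$, so that $\lambda(z_0)=0$. For $z=e^{\mathrm it}$ with $0\le t\le2\pi$,

$$
\lambda(z)=1+z_0m^\alpha|1-z|^\alpha e^{\mathrm i\theta(1-t/\pi)} .
$$

Thus $\operatorname{Re}\lambda\ge1$ and $|\arg\lambda|\le\theta$ on the circle.

Let $\pi$ be the Poisson probability measure of $z_0$ on the circle. Put $k(z)=(1-z_0^2)/(1-z_0z)$ and $d\nu=|k|^2d\pi$. Since

$$
|\lambda|\le2+z_0m^2|1-z|^2\le2m^2|1-z_0z|^2,
$$

we have $\int|\lambda|\,d\nu\le8$.

Let $P$ be a polynomial of degree at most $m$ with $P(0)=1$. The function $z^mP(\lambda(z))k(z)$ is analytic in the disc, continuous on its closure, and equal to $z_0^m\ge1/4$ at $z_0$. Poisson's formula and the Cauchy–Schwarz inequality give $\int|P(\lambda)|^2d\nu\ge1/16$.

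By Carathéodory's theorem, we may replace $\nu$ by a measure with $\mathcal O(m^2)$ atoms while preserving the integrals of $|\lambda|$ and $\lambda^i\bar\lambda^j$ for $0\le i,j\le m$. Let $\nu_l$ be its masses and $\lambda_l$ the values of $\lambda$ at its atoms. Take one complex coordinate per atom and regard the resulting space $E$ as real. Define

$$
M=\operatorname{diag}(\lambda_l),\qquad A=\operatorname{diag}\big(|\lambda_l|^2/\operatorname{Re}\lambda_l\big),\qquad w=(\sqrt{\nu_l}).
$$

Then $|\lambda_l-A_{ll}|=A_{ll}|\sin\arg\lambda_l|$ and $1\le A_{ll}\le|\lambda_l|/\cos\theta$. This proves the assertions on $A$, $M$ and $w$.

The component $w^\perp$ of $w$ orthogonal to $Mw,\dots,M^mw$ has norm at least $1/4$. Take $v=w^\perp/\|w^\perp\|^2$. $\square$

For $R\ge1$ we use the potential of [6], normalized as

$$
\Psi(u)=\int_0^u\frac{t^2(t-1)}{1+t^2/R^2}\,dt .
$$

Direct calculation gives

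$$
\Psi\ge-\tfrac1{12},\qquad u\Psi'(u)\ge\max\big[-\tfrac14u^2,\ \tfrac14u^2-2\big],\qquad|\Psi^{(j)}|\le C_jR^{4-j}\quad(j\ge2).\tag{4.1}
$$

Let $\epsilon_0>0$ be a small constant and $D$ a large integer. The chain has $N$ links, arranged in identical *blocks*. Link $b$ has a weight $\rho_b\in[1,D]$. Within a block, the weights rise geometrically from $1$ to $D$, fall back to $1$, and then remain equal to $1$ for $D$ links. Consecutive weights differ by a factor of at most $1+\epsilon_0$. The weights of a block sum to at most $CD$.

The variables are $\xi=(y_1,t_1,\dots,y_N,t_N)$, with $y_b\in E$ and $t_b\in\mathbb R$. Set $t_0=\rho_0=1$, $u_b=t_b/\rho_b$, $\bar y_b=y_b/\rho_b$ and

$$
Q_b=\tfrac12\rho_b\Big(\|\bar y_b-u_{b-1}w\|_A^2+(u_b-v^T\bar y_b)^2\Big).
$$

Let $\xi_{[i]}$ collect the arguments of the $Q_b$ in block $i$, including the preceding $t$-variable. For a suitable $\kappa=Cm^\alpha\ge1$,

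$$
0\le W_i:=\kappa\|\xi_{[i]}\|^2-\sum_{b\in\text{block }i}Q_b\le\kappa\|\xi_{[i]}\|^2 .
$$

Let $t^{(i)}$ be a $t$-variable of weight $D$ in block $i$. Fix a smooth nonincreasing function $\psi$, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Under (U), define the *gates*

$$
c_i=\psi\big(t^{(i-2)}/D\big)\,\psi\big(\|\xi_{[i]}\|^2/D^2\big)\quad(i\ge3),\qquad c_1=c_2=0 .
$$

Under (W), set all $c_i=0$. The chain is

$$
F=\sum_b\big(Q_b+\rho_b\Psi(u_b)\big)+\sum_ic_iW_i=S-\mathcal H,\qquad\mathcal H=\sum_i(1-c_i)W_i\ge0 .
$$

Here $S=\kappa\sum_i\|\xi_{[i]}\|^2+\sum_b\rho_b\Psi(u_b)$ is separable in any orthonormal coordinates on $E$. By (4.1), it has the form $\kappa+\sum_jS_j(\xi_j)$, with $S_j(0)=0$ and $tS_j'(t)\ge t^2$.

**Lemma 4.2.** *If $\epsilon_0$ is small enough and $D$ is large enough, then $\|\nabla F(\xi)\|\le\epsilon_0$ implies $u_b>0.9$ for every $b$.*

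**Proof.** Put $\pi_b=v^T\bar y_b-u_b$, $\pi_{N+1}=0$, $\rho_{N+1}=1$ and $\sigma=1+v^TA^{-1}v\in[1,17]$. Call a link *free* if the gate of its block vanishes near $\xi$. For a free link,

$$
\nabla_{y_b}F=A(\bar y_b-u_{b-1}w)+\pi_bv .
$$

Multiplying by $v^TA^{-1}$ gives

$$
|u_{b-1}-u_b-\sigma\pi_b|\le4\epsilon_0 .\tag{4.2}
$$

Suppose that link $b$ is free, and that link $b+1$ is free if it exists. The gates contribute a nonpositive amount to $\partial F/\partial t_b$, because $\psi'\le0$ and $W_i\ge0$. The other terms contribute

$$
\Psi'(u_b)-\pi_b+\frac{\rho_{b+1}}{\rho_b}\big(\pi_{b+1}-w^T\nabla_{y_{b+1}}F\big),
$$

where the last term is absent if $b=N$. Hence

$$
\frac{\rho_{b+1}}{\rho_b}\pi_{b+1}\ge\pi_b-\Psi'(u_b)-C\epsilon_0,\tag{4.3}
$$

with $C$ independent of $\epsilon_0$. Note that $-\Psi'$ is nonnegative on $(-\infty,1]$, at least $0.04$ on $[0.5,0.9]$, and at least $(1+|u|)/2$ for $u\le-1$.

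Suppose that $b$ is the first index with $u_b\le0.9$, and that it lies in block $i$. All links through block $i+1$ are then free. We apply (4.2) and (4.3) successively, for as long as the links are free.

First, (4.2) gives $\pi_b\ge-4\epsilon_0$, and $\pi_b\ge0.4/17-4\epsilon_0$ if $u_b<0.5$. In either case (4.3) gives $\pi_{b+1}\ge0.02$. For small $\epsilon_0$, it follows that $\pi_j\ge0.01$ and $u_j\le u_{j-1}-0.009$ for $b<j\le b+300$. Thus $u_{b+300}\le-1$.

From then on, $\pi_j\ge0$ and $u_j\le-1$ imply $\pi_{j+1}\ge|u_j|/3$ and $u_{j+1}\le\frac54u_j$. A block has at least $D$ links, so the last $t$-variable of block $i+1$ is below $-D$. This variable belongs to $\xi_{[i+2]}$, so block $i+2$ is also free. The same argument applies to all later blocks.

Wherever the chain ends, we obtain $\pi_{N+1}>0$, a contradiction. $\square$

Let $\mathcal K_l=\operatorname{span}(Mw,\dots,M^lw)$, with $\mathcal K_0=\{0\}$, and choose orthonormal coordinates on $E$ adapted to these subspaces. For $k=(b-1)(m+1)+l$ with $0\le l\le m$, let $V_k$ be the following coordinate subspace: the variables of links before $b$ are arbitrary, $y_b\in\mathcal K_l$, and all other variables vanish. For $k\ge k_*:=N(m+1)$, let $V_k$ be the whole space.

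**Lemma 4.3.** *For $k<k_*$ and $\xi\in V_k$, there is a vector $\mathcal G_k(\xi)\in V_{k+1}$ with*

$$
\|\mathcal G_k(\xi)-\nabla F(\xi)\|\le\sin\theta\,\|\nabla F(\xi)\|.
$$

**Proof.** We have $u_b=v^T\bar y_b=0$. The gradients of all the $Q_{b'}$ therefore vanish in the variables after $y_b$. Their only component in $y_b$ is $A(\bar y_b-u_{b-1}w)$. The gradients of the separable terms and of the gates lie in $V_k$.

Under (W) there are no gates, and we replace this component by $M(\bar y_b-u_{b-1}w)\in\mathcal K_{l+1}$. Lemma 4.1 bounds the error. Under (U), $M=A$, so $\nabla F(\xi)$ itself lies in $V_{k+1}$. $\square$

### 4.2 The lower bound

**Theorem 4.4.** *Fix $p\ge2$, positive constants $\Delta,L_1,\dots,L_p$, and a noise model (U) or (W) with its level $\eta$. For every sufficiently small $\epsilon$, there is a dimension $n\le\epsilon^{-C}$ with the following property. For every randomized algorithm making at most $c\,\epsilon^{-\chi}$ evaluations, there are a function satisfying AS.1–AS.3 and an admissible oracle on which the output satisfies $\|\nabla f\|\le\epsilon$ with probability at most $1/4$. The distribution of each answer depends only on the point of evaluation.*

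**Proof.** *Parameters.* Let $r=(C_0\epsilon)^{1/q}$, where $C_0$ is a large constant. Choose

$$
m=\begin{cases}\lceil\epsilon^{-1/7}\rceil&\text{under (U) with }p=2,\\ \lceil\epsilon^{-1/5}\rceil&\text{under (U) with }p\ge3,\\ \lfloor r^{-(q-1)/\alpha}\rfloor&\text{under (W).}\end{cases}
$$

If $p=2$, take $R=1$ and $D=\lceil m^\alpha\rceil$. Otherwise take $R=D=\lceil1/r\rceil$. Use $\lfloor c/(\epsilon rD)\rfloor$ blocks. In all cases,

$$
m^\alpha\le r^{1-q},\qquad k_*\ge c\,m/(\epsilon r)\ge c\,\epsilon^{-\chi}.
$$

Under (W), the difference between $\alpha$ and $\alpha(\eta)$ changes $m$ by a bounded factor only.

*Decoys.* Let $d\le\epsilon^{-C}$ be the number of coordinates of $\xi$. Draw independent uniform indices $l_1,\dots,l_d$ from $\{1,\dots,n_0\}$. For $x\in\mathbb R^{d\times n_0}$, set $\xi_j=x_{j,l_j}$ and

$$
\bar S(x)=\kappa+\sum_{j,l}S_j(x_{j,l}),\qquad\bar F(x)=\bar S(x)-\psi_*(x)\mathcal H(\xi).
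$$

Here $\psi_*(x)=\psi(\|x\|^2/\Omega^2)$ under (U), and $\psi_*=1$ under (W). The function $\bar S$ does not depend on the indices. We call $\psi_*\mathcal H$ the *hidden term*.

To choose $\Omega$, note that

$$
\|\xi\|^2/D\le C\Big(1+\sum_bQ_b+\sum_b\rho_bu_b^2\Big).
$$

The gradient of $\sum_ic_iW_i$ is bounded by $\epsilon^{-C}$. Together with (4.1) and $tS_j'(t)\ge t^2$, these facts give

$$
x^T\nabla(\bar S-\mathcal H)\ge c\|x\|^2/D-\epsilon^{-C}(1+\|x\|).
$$

Also $x^T\nabla\bar S\ge\|x\|^2$ and $-\mathcal H\,x^T\nabla\psi_*\ge0$. We may thus choose $D\le\Omega\le\epsilon^{-C}$ so that

$$
x^T\nabla\bar F(x)\ge c\|x\|^2/D\ge\|x\|\qquad\text{for }\|x\|\ge\Omega/2 .\tag{4.4}
$$

For $\|x\|<\Omega/2$, the vector $\nabla F(\xi)$ is a subvector of $\nabla\bar F(x)$. Lemma 4.2 and (4.4) therefore show that

$$
\|\nabla\bar F(x)\|>\max\big[\epsilon_0,\ \epsilon^C(1+\|x\|)\big]\qquad\text{if }t_N\le0.9\ \text{ or }\ \|x\|\ge\Omega/2 .\tag{4.5}
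$$

*The objective function.* For $\sigma\in\mathbb R^2$ and a small constant $c_h>0$, let

$$
h(\sigma)=c_h\big(3+\cos\sigma_1+\cos\sigma_2+\cos(\sigma_1+\sigma_2+\pi/4)\big).
$$

For $j\ge2$, $\nabla^jh$ is a combination of three linearly independent tensors. If its first two coefficients vanish, then $\sigma_1+\sigma_2\in\pi\mathbb Z$ and the third does not. By periodicity, $\|\nabla^jh\|\ge\underline c>0$ for $2\le j\le p$. We start from the origin and define

$$
f(rx,\sigma)=1+\Delta+h(\sigma)+\frac{\epsilon r}{\epsilon_0}\bar F(x).
$$

We have $\bar F(0)\le C$ and $\bar F\ge F\ge-\frac1{12}\sum_b\rho_b$. Hence AS.2 holds and $f\ge1$, provided that $c_h$ and the constant in the number of blocks are small. Integrating (4.4) along rays then gives $f\ge\epsilon^C(1+\|x\|^2)$.

Each $c_iW_i$ is supported where $\|\xi_{[i]}\|\le D$. Terms whose indices agree modulo three use disjoint variables. Leibniz's rule and $\Omega\ge D$ give

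$$
\|\nabla^j(\psi_*\mathcal H)\|\le C\kappa D^{2-j}\qquad(2\le j\le p+1).
$$

By (4.1), $\|\nabla^2\bar S\|\le C(\kappa+R^2)$, and $\|\nabla^j\bar S\|\le CR^{4-j}$ for $3\le j\le p+1$.

Passing to $f$ multiplies a derivative of degree $j$ by $r^{q+1-j}/(C_0\epsilon_0)$. All the preceding bounds then become at most $C/C_0$, with $C$ independent of $C_0$. Thus AS.3 holds for large $C_0$ and small $c_h$. Moreover, the derivatives of degrees $2$ to $p$ of the scaled hidden term are bounded by

$$
\delta=Cm^\alpha r^{q-1}/C_0\le\eta\,\underline c ,
$$

whereas $\|\nabla^jf\|\ge\underline c$ for these degrees.

*The oracle.* Let $\varsigma$ be a sufficiently large fixed power of $\epsilon$. Let $k(x)$ be the least $k$ such that $|\xi_j|\le\varsigma\|x\|$ for all coordinates $j$ outside $V_k$. If $k(x)=k_*$, the oracle answers exactly.

Otherwise (4.5) applies, so $\|\nabla f\|>\epsilon$. Write $k=k(x)$ and let $\xi'$ be the projection of $\xi$ onto $V_k$. Then $\|\xi-\xi'\|\le\sqrt d\,\varsigma\|x\|$. Form $f'$ and $g'$ by replacing $\mathcal H(\xi)$ and $\nabla\mathcal H(\xi)$ with their values at $\xi'$ in the formulas for $f$ and $\nabla f$. By the lower bounds on $f$ and $\|\nabla\bar F\|$, we may choose $\varsigma$ so that both have relative error at most $\eta\epsilon^2$.

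Under (W), the oracle returns the following.

- The value is $f'$.
- The gradient is $g'$ plus the vector $\frac\epsilon{\epsilon_0}(\mathcal G_k(\xi')-\nabla F(\xi'))$, placed in the coordinates $(j,l_j)$.
- The higher derivatives are those of $f$ without its hidden term.

By Lemma 4.3 and the Lipschitz continuity of $\nabla F$, the gradient's relative error is at most $\sin\theta+\mathcal O(\epsilon^2)\le\eta$ for small $\varsigma$. The higher derivatives are admissible because $\delta\le\eta\,\underline c$.

Under (U), the oracle draws fresh independent Bernoulli variables $Z_1$ and $Z_2$, with means $\epsilon^4$ and $\pi_0=(\delta/(\eta\,\underline c))^2$. It returns the following.

- The value is $f'+\epsilon^{-4}Z_1(f-f')$.
- The gradient is $g'+\epsilon^{-4}Z_1(\nabla f-g')$.
- The higher derivatives are those of $f$ with its hidden term multiplied by $Z_2/\pi_0$.

These estimates are unbiased and satisfy the variance bounds in (U).

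*What an answer reveals.* Under (W), set $Z_1=Z_2=0$. By Lemma 4.3 and $\nabla S(\xi')\in V_k$, an answer with $Z_1=Z_2=0$ involves only the indices $l_j$ of coordinates in $V_{k+1}$.

Suppose that $Z_1=0$, $Z_2=1$, and that level $k$ belongs to block $i$. If $\|x\|>\Omega$, the hidden term vanishes near $x$. Otherwise all coordinates after block $i$ have modulus at most $\varsigma\Omega$. For small $\varsigma$, this gives $c_j=1$ near $\xi$ for all $j\ge i+3$. The answer therefore involves only indices from blocks up to $i+2$.

Define $k_0=0$. After evaluation $\ell$, obtain $k_\ell$ from $k_{\ell-1}$ by adding one if $Z_2=0$, and the number of levels in three blocks if $Z_2=1$. Under (U),

$$
\pi_0Dm\le C\epsilon m^7\le C\quad(p=2),\qquad\pi_0Dm\le C\epsilon m^5\le C\quad(p\ge3).
$$

Thus $\mathbb E\,k_\ell\le C\ell$ in both models. For $\mathcal N\le c\,\epsilon^{-\chi}$ evaluations with $c$ small, $\mathbb P(k_{\mathcal N}\ge k_*)\le1/8$.

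Finally, consider an ideal run in which each answer uses the preceding formulas with $Z_1=0$, as if $k(x)$ never exceeded the current counter $k_\ell$. Condition on all Bernoulli variables and on the algorithm's randomness. The next point of this run is then independent of the indices outside $V_{k_\ell}$.

A vector $x$ has at most $\varsigma^{-2}$ entries of modulus above $\varsigma\|x\|$. The probability that $k(x)>k_\ell$ is therefore at most $d/(\varsigma^2n_0)$. Count the output as one more point. The real and ideal runs coincide until such an event occurs, $Z_1=1$, or the counter reaches $k_*$. If none of these occurs, the output has $\|\nabla f\|>\epsilon$. The probability of success is thus at most

$$
\frac18+\mathcal N\epsilon^4+\frac{(\mathcal N+1)d}{\varsigma^2n_0},
$$

which is at most $1/4$ for some $n_0\le\epsilon^{-C}$. Averaging over the indices yields a fixed function and oracle with the same bound. $\square$

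## 5 Conclusions and Perspectives

Theorems 3.8 and 4.4 determine, up to logarithmic factors, the evaluation complexity of nonconvex optimization under relative noise, for every degree $p\ge2$. Because the hard functions have polynomial dimension, the factors $\log n$ in the upper bound do not affect the exponents.

The conclusion of [9] that function values are unnecessary for optimal complexity survives in both noise models. The gains from high-order information survive only in part: they stop at degree three, and the exponent always exceeds $3/2$. For $p\ge3$ and 50% noise, the optimal exponent is $23/15$ when the errors have zero mean and $26/15$ when they are arbitrary.

Three questions remain.

- Our results count evaluations only. For $q=3$, Step 2 of OFFMR involves the global minimization of quartic models, and an efficiently computable step is desirable.
- OFFMR uses bounds on the problem's constants and on the noise level. An adaptive update like that of [9] might remove this requirement.
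- The lower bound under (U) uses errors that are occasionally large. It does not determine whether specifically Gaussian noise permits a smaller exponent.
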